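\documentclass[12pt]{article}

\usepackage[ruled,vlined]{algorithm2e}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\def \E {\mathbb{E}}
\def \R {\mathbb{R}}
\def \rmP {\mathrm{P}}
\def \calN {\mathcal{N}}
\def \calG {\mathcal{G}}
\def \calI {\mathcal{I}}
\def \calK {\mathcal{K}}
\def \calP {\mathcal{P}}
\def \eps {\varepsilon}
\def \p {\partial}
\def \g {\,|\,}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{Nonlinear Inverse Problems at Every Noise Level; A Sharp Threshold for Multi-Modality.}
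\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the noise in a nonlinear inverse problem is small, the posterior lies near a curved and possibly disconnected level set of the forward model. This paper gives a condition on the forward model that rules out multi-modality for typical data, at every noise level including zero. Under this condition the posterior satisfies a weak Poincar\'e inequality in the Gauss-Newton metric, with constant 4, and can be sampled from a cold start at a polynomial cost that does not depend on the noise. No convexity, monotonicity or identifiability is assumed. The results allow of order $N/\log N$ nonlinear measurements of $N$ unknowns in Doppler spectroscopy with a correlated prior, and in a coefficient problem for the Schr\"odinger equation. The logarithmic threshold for multi-modality is sharp. The restriction to typical data is also necessary, since sampling for worst-case data is NP-hard in the same class of models.
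\end{abstract}

\section{Introduction}
\label{section:introduction}

To quantify the uncertainty in a reconstruction, one draws samples of the unknown $X\in\R^N$ given a measurement $Y\in\R^M$. After the prior is absorbed into the forward model $F$, a common setup is
\begin{align}
  \label{eq:model}
  Y = F(X) + \sigma\xi,\qquad X\sim\calN(0,I_N),\quad \xi\sim\calN(0,I_M),
\end{align}
with $X$ and $\xi$ independent. Langmore, Dikovsky, Geraedts, Norgaard and von Behren \cite{Langmore} identify two obstacles to sampling. Small noise makes the posterior ill-conditioned, and nonlinearity can make it multi-modal. If $F$ is linear only the first occurs, and preconditioning with the posterior covariance removes it. The local version of that covariance is
\begin{align}
  \label{eq:local-covariance}
  C(x) := \left[I+\sigma^{-2}DF(x)^TDF(x)\right]^{-1}.
\end{align}
The analysis in \cite{Langmore} is for Gaussian problems, and is carried over to a nonlinear spectroscopy model by experiment. Multi-modality is discovered at run time, when the chains fail to agree.

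We ask when the Gaussian picture is provably correct for a nonlinear model. Two features of \cite{Langmore} shape the answer. Its problems are under-constrained, with each measurement adding up nonlinear contributions from many places. Also, its reconstructions are repeated over thousands of experiments, so what matters is success on most data sets.

For a wide class of such models, we show that the diagonal of the resolution matrix controls multi-modality. If this diagonal is below a small multiple of $1/\log N$ then, for typical data and every $\sigma\geq0$, posterior variances are bounded through \eqref{eq:local-covariance} as in the linear case, up to a factor of 4 and a negligible remainder (theorem \ref{theorem:variance}). The posterior can then be sampled at a polynomial cost independent of $\sigma$ (theorem \ref{theorem:sampling}). At a larger multiple of $1/\log N$, typical posteriors can be multi-modal (proposition \ref{proposition:threshold}). Both theorems come from results for general smooth maps, whose hypotheses are mainly bounds on Schatten norms of derivatives (theorems \ref{theorem:flat} and \ref{theorem:flat-sampling}).

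The proof runs two diffusions on the same level set, driven by the same Brownian motion. Curvature pushes them apart only through the Lagrange multiplier that enforces the constraint. This multiplier is a long vector, but it enters only through a few of its projections. Averaged over the data, a posterior sample is a prior sample, so these projections can be bounded by a Gaussian calculation. The outcome is that \emph{any two} typical points of the level set attract each other, however far apart they are. This excludes separated modes, which a local curvature bound at typical points would not do.

Polynomial-time guarantees for nonlinear inverse problems were obtained by Nickl and Wang \cite{NicklWang}, and extended in \cite{BohrNickl,CastreNickl}. These concern the opposite regime, in which the data identify the unknown, and they use a stability estimate and a starting point near the truth. See \cite{Wang} for the construction of such starting points, and \cite{Bandeira} for the failure of cold starts. For linear measurements with non-log-concave priors, see \cite{MontanariWu,BrunaHan}, whose conditions involve the signal-to-noise ratio. See \cite{MenzOtto} for product measures under one exact linear constraint, and \cite{MikulincerSohn} for one soft constraint. See \cite{Tiwary} for functional inequalities for posteriors of wide neural networks. In optimization, conditions of the type ``curvature times residual is small'' are developed in \cite{Chavent}. The metric \eqref{eq:local-covariance} is used by the samplers of \cite{Girolami,Martin}. The closest work in its geometry is that of Au, Graham and Thiery \cite{Au}, whose lifting we use, and who observe numerically that sampling on the lifted level set stays efficient as $\sigma\to0$. We know of no earlier guarantee that is uniform in the noise and allows a nearly linear number of nonlinear measurements.

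Section \ref{section:models} states the results and two applications. Section \ref{section:review} reviews diffusions on level sets. Section \ref{section:unimodality} proves the variance bound, and section \ref{section:tempering} turns it into an algorithm. Section \ref{section:limits} gives the negative results, and depends only on section \ref{section:models}.

\section{Under-constrained nonlinear problems}
\label{section:models}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The Schatten norms $\|\cdot\|_{S^1}$ and $\|\cdot\|_{S^2}$ are the nuclear and Frobenius norms. Total variation distance is $\TV$. The constant $c>0$, and the constants in $O(\cdot)$, are absolute.

\subsection{Forward models and their resolution}
\label{subsection:resolution}

Consider \eqref{eq:model} with
\begin{align*}
  F(x) = A\varphi(x),\qquad \varphi:\R^N\to\R^{N'},\qquad A\in\R^{M\times N'}.
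\end{align*}
The matrix $A$ is arbitrary. The map $\varphi$ is $C^3$ and \emph{summable}. This means that for $k=1,2,3$ and every $x$, the numbers $|\p_{i_1}\cdots\p_{i_k}\varphi_n(x)|$ add up to at most one whenever any one of the $k+1$ indices $n,i_1,\ldots,i_k$ is held fixed.

The bound of one is a normalization, since a constant factor can be moved into $A$. Up to such a factor, the class contains pointwise nonlinearities with three bounded derivatives, and matrices with bounded absolute row and column sums. It is also closed under composition. Indeed, each term of the chain rule is a product of arrays joined in a tree, and can be summed from the leaves toward the fixed index. We do not assume that $\varphi(X)$ has a density.

Suppose $G_0:=\sigma^2I+AA^T$ is invertible. For $\sigma=0$ this amounts to deleting redundant measurements. Two numbers describe the problem. The first is the largest diagonal entry of the resolution matrix \cite{Tarantola},
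\begin{align*}
  \delta := \max_n\,\left(A^TG_0^{-1}A\right)_{nn}.
\end{align*}
The second is any $\lambda\in(0,1]$ such that
\begin{align}
  \label{eq:lambda}
  \sigma^2I+\E\left\{DF(X)DF(X)^T\right\}\succeq\lambda G_0.
\end{align}
Neither depends on the data, and both have bounds that are free of $\sigma$. First, $\delta$ is at most the largest diagonal entry of the orthogonal projection onto the row space of $A$. If that space is preserved by a transitive group of coordinate permutations, the diagonal is constant, and so $\delta\leq M/N'$. Second, \eqref{eq:lambda} holds whenever $\E\{D\varphi D\varphi^T\}\succeq\lambda I$.

\subsection{Main results}

Put $\bar N:=N+N'+M$. When $\sigma=0$, let $C(x)$ be the orthogonal projection onto $\ker DF(x)$. A \emph{test function} is a $C^2$ function with bounded first and second derivatives.

\begin{theorem}
  \label{theorem:variance}
  Let $\varphi$ be summable and $\sigma\geq0$. There is a function $r\geq0$ with
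  \begin{align*}
    \E\,r(Y) = O\left(\lambda^{-1}\bar N^2\,e^{-c\lambda^2/\delta}\right)
  \end{align*}
  such that, for almost every $y$ under the law of $Y$ and every test function $f$,
  \begin{align}
    \label{eq:main}
    \Var\{f(X)\g y\}\leq 4\,\E\{\nabla f(X)\cdot C(X)\nabla f(X)\g y\}+r(y)\Lip(f)^2.
  \end{align}
\end{theorem}

For linear $F$, \eqref{eq:main} holds with constant one and no remainder. Inequalities with such a remainder are known as weak Poincar\'e inequalities \cite{RocknerWang}. For fixed $\lambda$, ours is below any given power of $1/\bar N$ once $\delta\log\bar N$ is small enough.

The inequality addresses both obstacles. Linear $f$ give
\begin{align*}
  \Cov\{X\g y\}\preceq 4\,\E\{C(X)\g y\}+r(y)I.
\end{align*}
Next, let $S_1,S_2$ be sets at distance $a>0$. Take $f$ equal to zero near $S_1$ and one near $S_2$, with $\Lip(f)\leq2/a$. Since $C\preceq I$,
\begin{align}
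  \label{eq:no-bottleneck}
  \rmP[S_1\g y]\,\rmP[S_2\g y]\leq \frac{4}{a^2}\Big(4\,\rmP[(S_1\cup S_2)^c\g y]+r(y)\Big).
\end{align}
So two regions of substantial mass cannot be separated by a nearly empty gap.

\begin{theorem}
  \label{theorem:sampling}
  Let $\varphi$ be summable, $\sigma\geq0$ and $\eps\in(0,1)$. Suppose
  \begin{align*}
    \delta\leq\frac{c\,\lambda^2}{\log(\bar N/(\lambda\eps))}.
  \end{align*}
  Then algorithm \ref{algorithm:sampler} produces $\hat X$ with
  \begin{align*}
    \E\,\TV\left(\mathrm{Law}(\hat X\g Y),\,\mathrm{Law}(X\g Y)\right)\leq\eps.
  \end{align*}
  The number of arithmetic operations, random draws, and evaluations of $F$ and $DF$ is polynomial in $\bar N/(\lambda\eps)$, and does not depend on $\sigma$.
\end{theorem}

We count operations on real numbers. The last step of the algorithm finds the fixed point of a contraction, and $\hat X$ refers to the exact fixed point. Stopping after $k$ iterations changes the output by at most $2^{-k}$.

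\subsection{Model problem: Doppler spectroscopy}

Give each pixel an amplitude, a temperature and a velocity. Let these form a Gaussian field $LX$, where $L$ has bounded absolute row and column sums and $LL^T\succeq\tau^2I$. A pixel in state $s\in\R^3$ emits the spectrum $\psi(s)\in\R^q$. Assume that $\psi$ has three bounded continuous derivatives, and that no nontrivial combination of its components is constant. A matrix $\calI$ integrates each frequency along chords. Thus $A=\calI\otimes I_q$, and $\varphi$ applies $\psi$ to each pixel of $Lx$.

This $\varphi$ is summable up to a constant. Also $D\varphi D\varphi^T$ dominates $\tau^2$ times the block diagonal matrix with blocks $D\psi D\psi^T$. Each block has positive definite expectation, uniformly so because the pixel covariances lie in a compact set of nonsingular matrices. Hence $\lambda$ is bounded below independently of $N$. Suppose the chords are all lines of a periodic grid in some set of directions. Translations of the grid and permutations of the frequencies preserve the row space of $A$, so $\delta\leq M/N'$. Both theorems then apply for $M$ up to a constant multiple of $N/\log N$.

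This has the structure of the model in \cite{Langmore}. Their line shape must be restricted to bounded amplitudes and velocities, and to temperatures away from zero, to have bounded derivatives. We do not treat their signal-dependent noise, and their low-dimensional shell parameterization is outside our regime.

\subsection{Model problem: Recovering an absorption coefficient}

Summability also allows nonlocal models. Let $u$ solve the finite difference equation $-\Delta u+Vu=0$ on a regular grid of $N$ interior points in the unit cube, with boundary value one. This is the Schr\"odinger model of \cite{NicklWang}, here with a rough prior. Take $V=\diag(v(x_i))$, where $v:\R\to[0,\bar v]$ is nonconstant and has three bounded continuous derivatives. We measure any $M$ discrete sine coefficients of $1-u$.

Let $\calG_V:=(-\Delta+V)^{-1}$, with zero boundary values, and $\calG:=\calG_0$. By the maximum principle, $0\leq\calG_V\leq\calG$ entrywise, and the symmetric matrix $\calG$ has row sums at most one. The Feynman-Kac formula and Jensen's inequality give $e^{-\bar v}\leq u\leq1$.

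Put $\varphi(x):=Vu$, so that $1-u=\calG\varphi$. Sine vectors are eigenvectors of $\calG$, and when normalized their squared entries are at most $8/N$. So $\delta\leq8M/N$. Next,
\begin{align*}
  \p_iu=-\calG_Ve_i\,v'(x_i)u_i,\qquad \p_i\calG_V=-\calG_Ve_i\,v'(x_i)\,e_i^T\calG_V.
\end{align*}
Each derivative of $\varphi_n$ is therefore a finite sum of terms in which the indices are joined along a path by entries of $\calG_V$ or $I$, with bounded coefficients. This makes $\varphi$ summable up to a constant.

It remains to bound $\lambda$. For $a\in\R^N$ we have $(D\varphi^Ta)_i=v'(x_i)u_iw_i$, where $w=(I+\calG V)^{-1}a$. Let a superscript $0$ indicate that $V_{ii}$ has been set to zero. Then $w_i=w_i^0/(1+V_{ii}(\calG_{V^0})_{ii})$, and $w_i^0$ does not depend on $x_i$. Since $|w|\geq|a|/(1+\bar v)$,
\begin{align*}
  \E|D\varphi^Ta|^2\geq \frac{e^{-2\bar v}\,\E\,v'(X_1)^2}{(1+\bar v)^4}\,|a|^2.
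\end{align*}
Again both theorems apply for $M$ up to a constant multiple of $N/\log N$. The contrast $\bar v$ need not be small.

\section{Review of diffusions on level sets}
\label{section:review}

\subsection{Lifting the noise}

Following \cite{Au}, we treat the noise as part of the unknown. Set $Z=(X,\xi)$ and $\Phi(Z)=F(X)+\sigma\xi$. The problem is then to condition a standard Gaussian $Z\in\R^d$ on the value of a $C^3$ map $\Phi:\R^d\to\R^M$, with $M\leq d$. Write $\gamma$ for the law of $Z$, and $\nu_y$ for its law given $\Phi(Z)=y$. Multiplying $\Phi$ and $y$ by an invertible matrix changes nothing.

Let $J:=D\Phi$ and $G:=JJ^T$, and let $\Pi$ be the orthogonal projection onto $\ker J$. Where $G$ is invertible, put $U:=J^TG^{-1}$, so that $JU=I$ and $\Pi=I-UJ$. For a function $f$ of $x$ alone, the Woodbury identity gives
\begin{align}
  \label{eq:metric}
  |\Pi\nabla f|^2=\nabla f\cdot C\nabla f.
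\end{align}
Let primes denote values at a second point. The perturbation identities \cite{Wedin}
\begin{align}
  \label{eq:wedin}
  \begin{split}
    U'-U &= -U'(J'-J)U+\Pi'(J'-J)^TG^{-1},\\
    \Pi-\Pi' &= U'(J'-J)\Pi+\Pi'(J'-J)^TU^T
  \end{split}
\end{align}
follow from $JU=I$ and $J\Pi=0$.

\subsection{The projected diffusion}
\label{subsection:diffusion}

Diffusions projected onto a level set are studied in \cite{Ciccotti}. We use a version that stops where $G$ degenerates. Suppose $\Phi$ has bounded first and second derivatives. Let $\chi:\R^d\to[0,1]$ be smooth, with bounded gradient, and supported where $G\succeq I/4$. The generator
\begin{align*}
  \mathcal Lf:=\dv(\chi^2\Pi\nabla f)-z\cdot\chi^2\Pi\nabla f
\end{align*}
corresponds to the equation
\begin{align}
  \label{eq:sde}
  \mathrm dZ_t=b(Z_t)\,\mathrm dt+\sqrt2\,\chi(Z_t)\Pi(Z_t)\,\mathrm dW_t.
\end{align}
To compute $b$, let $u_m$ be the columns of $U$, and write $\dv^*V:=z\cdot V-\dv V$ for the Gaussian divergence of a vector field. From $\Pi=I-\sum_m\nabla\Phi_m\,u_m^T$ we get
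\begin{align}
  \label{eq:drift}
  \begin{split}
    b&=\chi^2\left(-z+J^T\theta-g\right)+2\chi\Pi\nabla\chi,\\
    \theta_m&:=\dv^*u_m,\qquad g:=\sum_m\nabla^2\Phi_m\,u_m.
  \end{split}
\end{align}
We call $\theta$ the \emph{Lagrange multiplier}. It is the integration by parts weight of Malliavin calculus \cite{Nualart}.

The coefficients of \eqref{eq:sde} are locally Lipschitz with linear growth, so there is a unique global strong solution. It is reversible for $\gamma$, because the symmetric diffusion of the Dirichlet form $\int\chi^2|\Pi\nabla f|^2\,\mathrm d\gamma$ solves the same martingale problem \cite{FOT}. Since $\Pi\nabla\Phi_m=0$, It\^o's formula shows that $\Phi(Z_t)$ is constant. Conditioning on this constant, the process is reversible for almost every $\nu_y$.

\section{Ruling out multi-modality}
\label{section:unimodality}

\subsection{Flat maps}

Write $\p_v$ for the derivative in direction $v$, and $H_a:=\sum_ma_m\nabla^2\Phi_m$ for $a\in\R^M$. We call $\Phi$ \emph{flat}, with parameters $B\geq1$, $\eta>0$, $k\geq1$ and $p\geq0$, if the following hold for all $z$, all $a$, and all unit vectors $v$.
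\begin{enumerate}
  \item[(F1)] $\|J\|\leq B$ and $\|H_a\|_{S^2}\leq B|a|$.
  \item[(F2)] $\|\p_vJ\|_{S^2}\leq\eta$ and $\|\p_v^2J\|_{S^1}\leq\eta$.
  \item[(F3)] $\|H_a\|\leq\max_i|a\cdot w_i|$, for fixed vectors $w_1,\ldots,w_k$ of length at most $\eta$.
  \item[(F4)] $G(Z)\succeq I$ with probability at least $1-p$.
\end{enumerate}
A flat map need not be close to a linear one. Two prior samples are about $\sqrt{2d}$ apart, and their Jacobians may have little in common. Define
\begin{align*}
  \bar p:=p+2k\exp\left\{-\frac{1}{3456\,B^2\eta^2}\right\}.
\end{align*}

\begin{theorem}
  \label{theorem:flat}
  Let $\Phi$ be flat. There is a function $r\geq0$ with $\E\,r(\Phi(Z))=O(B^2d\,\bar p^{1/4})$ such that, for almost every $y$ and every test function $f$,
  \begin{align*}
    \Var_{\nu_y}f\leq4\int|\Pi\nabla f|^2\,\mathrm d\nu_y+r(y)\Lip(f)^2.
  \end{align*}
\end{theorem}

If $\bar p\geq1$, one can take $r(y)=\int|z|^2\,\mathrm d\nu_y$. So we assume $\bar p<1$, which forces $\eta\leq1/8$.

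By (F2), the smallest singular value of $J$ is $\eta$-Lipschitz. Compose it with the linear ramp rising from zero at $5/8$ to one at $7/8$, and mollify over radius $1/2$. This gives a cutoff $\chi$ as in section \ref{subsection:diffusion}, with $|\nabla\chi|\leq4\eta$ and $\chi=1$ on a neighborhood of $\{G\succeq I\}$. Define the \emph{good set}
\begin{align*}
  \Omega:=\left\{z:\ G(z)\succeq I,\ \ \max_i|\theta(z)\cdot w_i|\leq1/4\right\}.
\end{align*}

\subsection{Size of the Lagrange multiplier}

\begin{lemma}
  \label{lemma:multiplier}
  We have $\gamma(\Omega^c)\leq\bar p$ and $(\E|b(Z)|^4)^{1/4}=O(B^2\sqrt d)$.
\end{lemma}
\begin{proof}
  Put $\tilde\theta_m:=\dv^*(\chi u_m)$, so that $\tilde\theta=\chi\theta-U^T\nabla\chi$. This equals $\theta$ where $G\succeq I$. Fix a unit vector $e\in\R^M$. Then $\tilde\theta\cdot e=\dv^*V$, with $V=\chi Ue$. By \eqref{eq:wedin} and the symmetry $(\p_vJ)w=(\p_wJ)v$,
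  \begin{align*}
    DV=\chi\left[\Pi H_{G^{-1}e}-U\,\p_{Ue}J\right]+Ue\,\nabla\chi^T.
  \end{align*}
  On the support of $\chi$ we have $\|U\|\leq2$ and $\|G^{-1}\|\leq4$. Therefore
  \begin{align*}
    |V|\leq2,\qquad \|DV\|_{S^2}\leq4B+12\eta\leq6B,\qquad \|DV\|\leq16\eta.
  \end{align*}
  Lemma \ref{lemma:divergence} now gives
  \begin{align}
    \label{eq:mgf}
    \E\exp\{t\,\tilde\theta\cdot e\}\leq\exp\{54B^2t^2\},\qquad |t|\leq1/(32\eta).
  \end{align}
  Taking $t=\pm1/(432B^2\eta)$ in Markov's inequality,
  \begin{align*}
    \rmP\left[|\tilde\theta\cdot e|>1/(4\eta)\right]\leq2\exp\{-1/(3456B^2\eta^2)\}.
  \end{align*}
  A union bound over the directions of the $w_i$, together with (F4), proves the first claim.

  Taking $t=\pm1/(6B)$ in \eqref{eq:mgf} shows that each $\tilde\theta_m$ has $L^4$ norm $O(B)$. Hence $|\chi J^T\theta|$ has $L^4$ norm $O(B^2\sqrt M)$. Also
  \begin{align}
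    \label{eq:g}
    v\cdot g=\tr\left[(\p_vJ)U\right],
  \end{align}
  so $|g|\leq2\eta\sqrt M$ on the support of $\chi$. The second claim follows from \eqref{eq:drift}.
\end{proof}

\subsection{Contraction between typical points}

\begin{lemma}
  \label{lemma:contraction}
  Let $z,z'\in\Omega$ satisfy $\Phi(z)=\Phi(z')$, and put $v:=z'-z$. Then
  \begin{align*}
    2v\cdot(b(z')-b(z))+2\|\Pi(z')-\Pi(z)\|_{S^2}^2\leq-|v|^2.
  \end{align*}
\end{lemma}
The two points need not be close, and the segment between them may leave $\Omega$.
\begin{proof}
  Because the points lie on one level set, Taylor's formula reads
  \begin{align*}
    Jv=-\int_0^1(1-t)\,\p_v^2\Phi(z+tv)\,\mathrm dt.
  \end{align*}
  Take the inner product with the fixed vector $\theta=\theta(z)$. By (F3),
  \begin{align*}
    |\theta\cdot Jv|\leq\tfrac12|v|^2\max_i|\theta\cdot w_i|\leq\tfrac18|v|^2.
  \end{align*}
  The same bound holds for $\theta'\cdot J'v$.

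  By (F2), $\|J'-J\|_{S^2}\leq\eta|v|$. Since $G,G'\succeq I$, the identities \eqref{eq:wedin} give
  \begin{align*}
    \|U'-U\|_{S^2}\leq2\eta|v|,\qquad \|\Pi'-\Pi\|_{S^2}\leq2\eta|v|.
  \end{align*}
  Using \eqref{eq:g} and both parts of (F2),
  \begin{align*}
    |v\cdot(g'-g)|&\leq\|\p_vJ(z')\|_{S^2}\|U'-U\|_{S^2}+\|\p_vJ(z')-\p_vJ(z)\|_{S^1}\|U\|\\
    &\leq(2\eta^2+\eta)|v|^2.
  \end{align*}
  On $\Omega$ we have $b=-z+J^T\theta-g$. The left side in the lemma is thus at most $(-2+\frac12+2\eta+12\eta^2)|v|^2$, and $\eta\leq1/8$ finishes the proof.
\end{proof}

\subsection{From contraction to posterior variance}

\begin{proof}[Proof of theorem \ref{theorem:flat}]
  Draw $Y$ from the law of $\Phi(Z)$, and then $Z_0,Z_0'$ independently from $\nu_Y$. Solve \eqref{eq:sde} from both points with one Brownian motion. At every time, $Z_t$ and $Z_t'$ lie on the same level set, and each has unconditional law $\gamma$.

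  Let $v_t:=Z_t'-Z_t$. By It\^o's formula, the drift of $|v_t|^2$ is
  \begin{align*}
    \beta_t:=2v_t\cdot(b(Z_t')-b(Z_t))+2\|(\chi\Pi)(Z_t')-(\chi\Pi)(Z_t)\|_{S^2}^2,
  \end{align*}
  and the martingale part is square integrable. Lemma \ref{lemma:contraction} gives $\beta_t+|v_t|^2\leq0$ when both points are in $\Omega$. By lemma \ref{lemma:multiplier}, the complementary event has probability at most $2\bar p$, and $\beta_t+|v_t|^2$ has $L^2$ norm $O(B^2d)$. By Cauchy-Schwarz,
  \begin{align*}
    \frac{\mathrm d}{\mathrm dt}\E|v_t|^2\leq-\E|v_t|^2+O(B^2d\,\bar p^{1/2}).
  \end{align*}
  We have $\E|v_0|^2\leq2d$. Choosing $T$ with $e^{-T}=\bar p^{1/2}$ gives $\E|v_T|^2=O(B^2d\,\bar p^{1/2})$. So
  \begin{align*}
    r(y):=\tfrac12e^{T/2}\,\E\{|v_T|^2\g Y=y\}
  \end{align*}
  has the stated expectation.

  Now fix $y$ such that the diffusion is reversible for $\nu_y$, and $\nu_y$ has a finite second moment. Its semigroup $\calP_t$ is self-adjoint on $L^2(\nu_y)$. For a test function $f$, the spectral theorem gives a measure $\mu$ on $[0,\infty)$ with
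  \begin{align*}
    \Cov_{\nu_y}(f,\calP_tf)=\int e^{-ts}\,\mu(\mathrm ds),\qquad t\geq0.
  \end{align*}
  Its total mass is $\Var_{\nu_y}f$. By monotone convergence and It\^o's formula,
  \begin{align*}
    \int s\,\mu(\mathrm ds)=\lim_{t\to0}\frac{\E\{(f(Z_t)-f(Z_0))^2\g y\}}{2t}=\int\chi^2|\Pi\nabla f|^2\,\mathrm d\nu_y.
  \end{align*}
  Hence $\mu((1/4,\infty))\leq4\int|\Pi\nabla f|^2\,\mathrm d\nu_y$. For the rest of the spectrum,
  \begin{align*}
    e^{-T/2}\mu([0,1/4])&\leq\Var_{\nu_y}\calP_Tf=\tfrac12\E\{(\calP_Tf(Z_0')-\calP_Tf(Z_0))^2\g y\}\\
    &\leq\tfrac12\Lip(f)^2\,\E\{|v_T|^2\g y\}.
  \end{align*}
  Adding the two bounds proves the theorem.
\end{proof}

\subsection{Application to summable models}

\begin{proposition}
  \label{proposition:summable-is-flat}
  If $\varphi$ is summable, then $\sqrt{2/\lambda}\,G_0^{-1/2}(A\varphi(x)+\sigma\xi)$ is flat, with
  \begin{align*}
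    B=\sqrt{2/\lambda},\quad \eta=\sqrt{2\delta/\lambda},\quad k=N',\quad p=M\exp\{-\lambda^2/(8\pi^2\delta)\}.
  \end{align*}
  In particular $\bar p\leq2\bar N e^{-c\lambda^2/\delta}$.
\end{proposition}
\begin{proof}
  Leave out the factor $\sqrt{2/\lambda}$ until the end. The matrix $G_0^{-1/2}A$ has norm at most one, and its columns $w_n$ satisfy $|w_n|^2\leq\delta$. We use Schur's test: a matrix with absolute row and column sums at most one has norm at most one. It gives $\|D\varphi\|\leq1$, and hence $\|J\|\leq1$. Second and third derivatives of $\Phi$ involve only the $x$ coordinates, and $i,j,l$ range over these.

  Let $T_{nij}:=|\p_i\p_j\varphi_n|$. Schur's test applies to the matrices $(\sum_nT_{nij})_{ij}$ and $(\sum_iT_{nij})_{nj}$. Fix $a\in\R^M$ and put $\alpha_n:=a\cdot w_n$, so that $|\alpha|\leq|a|$ and $H_a=\sum_n\alpha_n\nabla^2\varphi_n$. The absolute row sums of $H_a$ are at most $\max_n|\alpha_n|$, which gives (F3). By Cauchy-Schwarz,
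  \begin{align*}
    \|H_a\|_{S^2}^2\leq\sum_{i,j}\Big(\sum_nT_{nij}\Big)\Big(\sum_n\alpha_n^2T_{nij}\Big)\leq|a|^2.
  \end{align*}
  For a unit vector $v$, column $j$ of $\p_vJ$ has length at most $\sqrt\delta\sum_{n,i}T_{nij}|v_i|$. Thus $\|\p_vJ\|_{S^2}\leq\sqrt\delta$. The nuclear norm is at most the sum of the column lengths, so
  \begin{align*}
    \|\p_v^2J\|_{S^1}\leq\sqrt\delta\sum_{n,i,l,j}|\p_i\p_l\p_j\varphi_n|\,\frac{v_i^2+v_l^2}{2}\leq\sqrt\delta.
  \end{align*}
  This gives (F1) and (F2).

  For (F4), note that each $x$ column of $J$ has length at most $\sqrt\delta$. Column $j$ of $JH_a$ therefore has length at most $\sqrt\delta\sum_{n,i}T_{nij}|\alpha_n|$, and $\|JH_a\|_{S^2}\leq\sqrt\delta|a|$. Since $\p_iG=(\p_iJ)J^T+J(\p_iJ)^T$,
  \begin{align*}
    \sum_i|(\p_iG)a|^2\leq2\|\p_{J^Ta}J\|_{S^2}^2+2\|JH_a\|_{S^2}^2\leq4\delta|a|^2.
  \end{align*}
  By \eqref{eq:lambda}, $\E\,G\succeq\lambda I$. Lemma \ref{lemma:matrix} then shows that $G\succeq(\lambda/2)I$ with probability at least $1-p$. Restoring the factor $\sqrt{2/\lambda}$ completes the proof.
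\end{proof}

Theorem \ref{theorem:variance} follows from this proposition, theorem \ref{theorem:flat} and \eqref{eq:metric}.

\section{Tempering to sample at every noise level}
\label{section:tempering}

The remainder in theorem \ref{theorem:flat} leaves room for traps of tiny mass, so the starting point of a chain matters. Annealing is a known way to use weak Poincar\'e inequalities \cite{Huang}. We temper the likelihood and also add matching noise to the data, as in \cite{Xun}. This keeps the data typical at every temperature. Tempering stops at a level that does not depend on $\sigma$. One nonlinear solve, similar to a randomize-then-optimize step \cite{Bardsley}, finishes the sample.

\subsection{The algorithm}

Let $\Phi$ be flat, and shift it so that $\Phi(0)=0$. Let $K\geq dB$ be an integer, larger than a suitable absolute constant. Set
\begin{align*}
  h=K^{-4},\qquad s=K^{-9},\qquad t_R=K^{-5},\qquad t_{j-1}^2=(1+K^{-6})\,t_j^2,
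\end{align*}
where $R$ is the least integer for which $t_0\geq K^4$. Then $R<K^7$. Where $G(v)\succeq I$, define
\begin{align*}
  \Psi_v(w):=w+h^{-1}U(v)\left[\Phi(v+hw)-\Phi(v)-hJ(v)w\right].
\end{align*}
Each $\zeta$ below is a fresh standard Gaussian vector.

\begin{algorithm}[h]
  \SetAlgoLined
  \caption{Sampling $Z$ given $\Phi(Z)=y$.}
  \label{algorithm:sampler}
  Set $y_R=y$, and $y_{j-1}=y_j+K^{-3}t_j\zeta$ for $j=R,\ldots,1$\;
  Draw $z$ from the prior $\gamma$\;
  \For{$j=0,\ldots,R$}{
    Update $z$ by $K^{19}$ lazy Metropolis steps with proposal $z+s\zeta$ and target $\pi_j\propto\exp\{-|\Phi-y_j|^2/(2t_j^2)\}\,\gamma$\;
  }
  Set $v=(1-h^2)z+h\sqrt{1-h^2}\,\zeta$. If $G(v)\succeq I$ fails, return $v$\;
  Set $u=h^{-1}U(v)(y-\Phi(v))+\Pi(v)\zeta$. If $|u|>2K$, return $v$\;
  Solve $\Psi_v(w)=u$ by iterating $w\leftarrow u+w-\Psi_v(w)$ from $w=u$\;
  \KwResult{$\hat Z=v+hw$}
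\end{algorithm}

\begin{theorem}
  \label{theorem:flat-sampling}
  Let $\Phi$ be flat with $\bar p\leq K^{-144}$, and let $Y=\Phi(Z)$. Then
  \begin{align*}
    \E\,\TV\left(\mathrm{Law}(\hat Z\g Y),\,\nu_Y\right)=O(1/K).
  \end{align*}
  The algorithm uses $O(K^{26})$ evaluations of $\Phi$, one Jacobian, and one fixed point solve.
\end{theorem}

Theorem \ref{theorem:sampling} follows by proposition \ref{proposition:summable-is-flat}, with $K$ a large multiple of $\bar N/(\lambda\eps)$. The exponents were chosen to keep the proof short, and are not tuning advice.

We use two elementary facts. A standard Gaussian vector of dimension at most $d$ is longer than $K$ with probability at most $e^{-K^2/4}$. We call a quantity \emph{negligible} if its expectation is at most a polynomial in $K$ times $e^{-cK}$. Also, the average error of a conditional sampler equals the distance between the joint law it produces and the true joint law. So if the true joint law moves by $\eps$ in total variation, the error of the same sampler grows by at most $2\eps$.

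\subsection{The tempering stages}

\begin{lemma}
  \label{lemma:tempering}
  Suppose the input is $Y_*:=\Phi(Z)+t_R\zeta$. Then the loop samples $Z$ given $Y_*$ with average error $O(1/K)$.
\end{lemma}
\begin{proof}
  With this input, $y_j$ is $\Phi(Z)$ plus independent $\calN(0,t_j^2I)$ noise, and $\pi_j$ is the law of $Z$ given $y_j$. The map $(z,\zeta)\mapsto(\Phi(z)+t_j\zeta)/(1+t_j^2)^{1/2}$ is flat with the same parameters, in dimension at most $2d$. By theorem \ref{theorem:flat},
  \begin{align}
    \label{eq:stage}
    \Var_{\pi_j}f\leq4\int|\nabla f|^2\,\mathrm d\pi_j+r_j\Lip(f)^2,\qquad \E\,r_j=O(K^{-34}).
  \end{align}

  \emph{Each stage has a warm start.} Put $\pi_{-1}:=\gamma$ and $E_0:=\{|z|\leq K\}$. For $j\geq1$, put $E_j:=\{|\Phi-y_j|\leq2Kt_j\}$. Outside an event of negligible probability, $|y_0|\leq3K^5$ and $|y_{j-1}-y_j|\leq K^{-2}t_j$ for all $j\geq1$. Then $\log(\mathrm d\pi_j/\mathrm d\pi_{j-1})$ oscillates by $O(1/K)$ on $E_j$. For $j=0$ this follows from $|\Phi|\leq K^2$ and $t_0\geq K^4$. For $j\geq1$, the two exponents differ by $O(K\cdot K^{-2}+K^2\cdot K^{-6})$.

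  For $j\geq1$, the set $E_j$ then also contains $\{|\Phi-y_{j-1}|\leq Kt_{j-1}\}$. Averaged over the data, $z$ and $(\Phi(z)-y_j)/t_j$ are standard Gaussians when $z\sim\pi_j$. So $\pi_j(E_j^c)$ and $\pi_{j-1}(E_j^c)$ are negligible for all $j\geq0$. Up to negligible errors, we may thus replace $\pi_{j-1}$ by its conditional law on $E_j$, which has density at most $2$ relative to $\pi_j$.

  \emph{Each stage mixes from a warm start.} Let $\calK$ be the lazy Metropolis kernel for $\pi_j$, and $\mathcal E$ its Dirichlet form. For $f$ with values in $[0,2]$, put
  \begin{align*}
    f_s(z):=\E f(z+s\zeta),\qquad Q:=\int\E\,(f(z+s\zeta)-f(z))^2\,\pi_j(\mathrm dz).
  \end{align*}
  Since $\nabla f_s(z)=s^{-1}\E\{(f(z+s\zeta)-f(z))\zeta\}$, Cauchy-Schwarz gives
  \begin{align*}
    \int(f-f_s)^2\,\mathrm d\pi_j\leq Q,\qquad \int|\nabla f_s|^2\,\mathrm d\pi_j\leq Q/s^2,\qquad \Lip(f_s)\leq2/s.
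  \end{align*}
  Applying \eqref{eq:stage} to $f_s$, we get $\Var_{\pi_j}f\leq s^{-2}(10Q+8r_j)$.

  Suppose $|z|\leq K$, $|\Phi(z)-y_j|\leq Kt_j$ and $|\zeta|\leq K$. The proposed move has length at most $K^{-8}$, and along it the gradient of the log density is $O(K^7)$. So it is accepted with probability at least $1/2$. The probability $q_j$ that one of these three conditions fails is negligible. Hence $Q\leq8\mathcal E(f)+4q_j$, and
  \begin{align*}
    \Var_{\pi_j}f\leq s^{-2}\left(80\,\mathcal E(f)+40q_j+8r_j\right).
  \end{align*}
  A lazy reversible kernel satisfies $\Var\calK f\leq\Var f-\mathcal E(f)$, and $\calK f$ again has values in $[0,2]$. Iterating,
  \begin{align*}
    \Var_{\pi_j}\calK^nf\leq(1-s^2/80)^n+s^{-2}(40q_j+8r_j).
  \end{align*}
  Take $f$ to be the starting density and $n=K^{19}$. Then $\TV(\pi_{j-1}\calK^n,\pi_j)$ is $O(K^9\sqrt{r_j})$ plus a negligible term, and its expectation is $O(K^{-8})$. Markov kernels do not increase total variation, so the errors of the at most $K^7$ stages add up to $O(1/K)$.
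\end{proof}

\subsection{Removing the artificial noise}

\begin{proof}[Proof of theorem \ref{theorem:flat-sampling}]
  Write $Z=V+hW$, with independent $V\sim\calN(0,(1-h^2)I)$ and $W\sim\calN(0,I)$. The step after the loop draws $V$ given $Z$ exactly. The law of $V$ is within $O(h^2\sqrt d)$ of $\gamma$. So by (F4), $G(V)\succeq I$ outside an event of probability $O(1/K)$. Fix such a value $v$, and evaluate $J,G,U,\Pi$ there. Since $JU=I$,
  \begin{align}
    \label{eq:linearized}
    Y=\Phi(v)+hJ\Psi_v(W).
  \end{align}

  For $|w|\leq3K$, (F2) gives
  \begin{align*}
    \|D\Psi_v(w)-I\|_{S^2}\leq3hK,\qquad |\Psi_v(w)-w|\leq5hK^2.
  \end{align*}
  If $|u|\leq2K$, the iteration in the algorithm is therefore a contraction of that ball, with ratio at most $3K^{-3}$. Call its fixed point $w=\Psi_v^{-1}(u)$, and set $\Psi_v^{-1}=0$ for $|u|>2K$. Both $|w|^2-|u|^2$ and $\log\det D\Psi_v(w)$ are $O(hK^3)=O(1/K)$. By a change of variables, the law of $\Psi_v(W)$ dominates $(1-O(1/K))\gamma$ on $\{|u|\leq2K\}$. It is thus within $O(1/K)$ of $\gamma$. Moreover $\Psi_v^{-1}(\Psi_v(W))=W$ when $|W|\leq K$. By \eqref{eq:linearized}, the law of $(W,Y)$ given $v$ is within $O(1/K)$ of the law of
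  \begin{align}
    \label{eq:ideal}
    \left(\Psi_v^{-1}(u),\ \Phi(v)+hJu\right),\qquad u\sim\gamma.
  \end{align}
  The last two lines of the algorithm sample the first component of \eqref{eq:ideal} exactly, given the second. So they sample $Z$ given $(V,Y)$ with average error $O(1/K)$.

  It remains to see that the earlier lines sample $V$ given $Y$. By \eqref{eq:ideal}, the laws of $Y$ and $Y_*$ given $v$ are within $O(1/K)$ of
  \begin{align*}
    \calN(\Phi(v),h^2G)\quad\text{and}\quad\calN(\Phi(v),h^2G+t_R^2I).
  \end{align*}
  Since $G\succeq I$, these Gaussians differ by $O(\sqrt M\,t_R^2/h^2)=O(1/K)$. Hence $(V,Y)$ and $(V,Y_*)$ are within $O(1/K)$ in law. By lemma \ref{lemma:tempering}, the algorithm samples $V$ given $Y_*$ with average error $O(1/K)$. The same is therefore true with $Y$ as input.
\end{proof}

\section{Where multi-modality returns}
\label{section:limits}

\subsection{The logarithmic threshold}

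\begin{proposition}
  \label{proposition:threshold}
  There are summable models with $N\to\infty$, fixed $\lambda>0$ and $\delta\leq(2+o(1))/\log N$, with the following property. With probability tending to one, the posterior is symmetric under the reflection $x_i\mapsto-x_i$ of some coordinate for which
  \begin{align*}
    \rmP\left[\,|X_i|\leq1/2\g Y\right]\leq2Ne^{-c/\sigma^2}.
  \end{align*}
\end{proposition}
With $\sigma=1/N$, the posterior has two halves of equal mass and an exponentially small gap between them. By the argument for \eqref{eq:no-bottleneck}, \eqref{eq:main} cannot hold with a small remainder, even if 4 is replaced by a power of $N$.
\begin{proof}
  Let $\psi:\R\to[0,a]$ be smooth and even, with $\psi=0$ on $[-1/2,1/2]$ and $\psi=a$ outside $(-1,1)$. Take the constant $a>0$ small enough that $\varphi_n(x)=\psi(x_n)$ is summable. Use $M$ disjoint chords, each summing $m=\lfloor\frac12\log M\rfloor$ pixels, so $N=Mm$. Then $\delta\leq1/m$, and we may take $\lambda=\E\,\psi'(X_1)^2$.

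  Each chord independently has probability at least $0.3^{m+1}$ of having $|X_i|\geq1$ at all its pixels, and its component of $\xi$ in $[0,1]$. Since $0.3^m\geq M^{-0.61}$, some chord does so with probability tending to one. Its measurement lies in $[ma,ma+\sigma]$. The posterior factors over chords. For this chord, the unnormalized likelihood is at least $e^{-1/2}$ on a set of prior mass at least $0.3^m$. It is at most $e^{-a^2/(2\sigma^2)}$ whenever one of its pixels has $|x_i|\leq1/2$. Dividing gives the bound, and the symmetry holds because $\psi$ is even.
\end{proof}

\subsection{Atypical data}

The multi-modal spectroscopy example of \cite{Langmore} arises from a pollutant that the model does not describe. Our theorems say nothing about such data, and a small $\delta$ does not help with them.

\begin{proposition}
  \label{proposition:hardness}
  Consider summable models with $M=2$, $\delta\leq6/N$ and $\lambda$ bounded below by a suitable absolute constant. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm samples their posteriors at $y=0$, to total variation $1/2$, in time polynomial in the input length.
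\end{proposition}
\begin{proof}
  Take an instance of the NP-complete partition problem, that is, positive integers $a_1,\ldots,a_k$ with maximum $a$. Let $N=3k$, $\sigma=(Na)^{-3}$, and
  \begin{align*}
    F_1(x)=\sum_{i\leq k}a_i\cos x_i+a\sum_{k<i\leq2k}\sin^2x_i,\qquad F_2(x)=\sum_{i\leq3k}\sin^2x_i.
  \end{align*}
  The features $(\cos x_i,\sin^2x_i)/5$ are summable, and $\E\{D\varphi D\varphi^T\}\succeq cI$. The matrix $A/5$ has at least $k$ columns equal to each of $(0,1)$ and $(a,1)$. Every column is a combination of these two with coefficients in $[-1,1]$. Hence $\delta\leq2/k$.

  If $|F(x)|\leq1/(3a)$, then $1-|\cos|\leq\sin^2$ gives $|\sum_{i\leq k}a_i\,\mathrm{sign}(\cos x_i)|<1$. These signs then solve the instance. Conversely, a solution gives a zero of $F$ in $\{0,\pi\}^N$. On the cube of half-width $\sigma/(2Na)$ around it, $|F|\leq\sigma$. This cube has prior mass $\exp\{-O(N\log(Na))\}$, while the unnormalized likelihood is at most $\exp\{-N^6a^4/18\}$ where $|F|>1/(3a)$. So if a solution exists, a posterior sample reveals one with probability $1-o(1)$, and an approximate sample with probability at least $1/2-o(1)$.
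\end{proof}

\appendix

\section{Supporting Lemmas}

\subsection{Tails of a Gaussian divergence}

The change of variables used here is classical; see \cite{UstunelZakai}. What matters for us is that the range of $t$ is set by the spectral norm, while the variance is set by the Frobenius norm. This produces the sharp power of the logarithm.

\begin{lemma}
  \label{lemma:divergence}
  Let $V:\R^d\to\R^d$ be $C^1$, with $|V|\leq\alpha$, $\|DV\|_{S^2}\leq\alpha$ and $\|DV\|\leq\beta$. Then, for $|t|\leq1/(2\beta)$,
  \begin{align*}
    \E\exp\{t\dv^*V(Z)\}\leq\exp\{3\alpha^2t^2/2\}.
  \end{align*}
\end{lemma}
\begin{proof}
  The map $z\mapsto z-tV(z)$ is a diffeomorphism, so
  \begin{align*}
    1=\E\left\{\exp\{tZ\cdot V-t^2|V|^2/2\}\det(I-tDV)\right\}.
  \end{align*}
  For a matrix $E$ and $j\geq2$, we have $|\tr E^j|\leq\|E\|_{S^2}^2\|E\|^{j-2}$. If $\|E\|\leq1/2$, the series for the logarithm then gives $\log\det(I-E)\geq-\tr E-\|E\|_{S^2}^2$. Apply this with $E=tDV$.
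\end{proof}

\subsection{Matrix concentration}

\begin{lemma}
  \label{lemma:matrix}
  Let $G$ be a $C^1$ map from $\R^d$ to symmetric $M\times M$ matrices, with $\sum_i(\p_iG)^2\preceq vI$ everywhere. Then, for $a>0$,
  \begin{align*}
    \rmP\left[\lambda_{\max}(\E\,G-G(Z))\geq a\right]\leq M\exp\{-2a^2/(\pi^2v)\}.
  \end{align*}
\end{lemma}
\begin{proof}
  The Maurey-Pisier inequality \cite{Pisier} states that, for convex $\Theta$ and an independent standard Gaussian $\zeta$,
  \begin{align*}
    \E\,\Theta(G(Z)-\E\,G)\leq\E\,\Theta\Big(\frac\pi2\sum_i\zeta_i\,\p_iG(Z)\Big).
  \end{align*}
  For fixed symmetric matrices $B_i$, one has $\E\tr\exp\{\sum_i\zeta_iB_i\}\leq\tr\exp\{\sum_iB_i^2/2\}$ \cite{Tropp}. Taking $\Theta(E)=\tr e^{-tE}$ and conditioning on $Z$,
  \begin{align*}
    \E\tr\exp\{t(\E\,G-G(Z))\}\leq M\exp\{\pi^2t^2v/8\}.
  \end{align*}
  Markov's inequality with $t=4a/(\pi^2v)$ gives the result.
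\end{proof}

\end{document}
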